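\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\DEL{\mathrm{DEL}}
\def\Sol{\mathrm{Sol}}
\def\rk{\operatorname{rk}}
\def\ind{\operatorname{ind}}
\def\D{\mathrm{D}}

\begin{document}

\title{Reconstruction and identification of generic discrete field theories from one scalar observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete variational field theories on $\Z^n$ with $d$ field components, of which only one scalar function is measured at each mesh point. For a generic discrete Lagrangian density, in any dimension, the measurements in a window of radius $O(d\log d)$ determine all components of every solution at the centre of the window. This order cannot be improved in general, and the statement fails for an open set of equations without variational structure.
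We then show that the measurements determine the variational principle itself, for $n\ge2$, analytic observables, and generic analytic nearest-neighbour Lagrangians with a twist condition. Suppose that another analytic nearest-neighbour twist theory with at most $d$ components reproduces the measurements on one fixed window, for a set of solutions of positive measure. Then it is the true theory, up to a pointwise change of variables, a constant factor, and a null Lagrangian.
In this setting, kernel estimators of minimal norm converge to the equivalence class of the true Lagrangian, provided that it lies in the model space and that bounds on the twist and on the hidden values are known.
\end{abstract}

\section{Introduction}

Wave equations, Schr\"odinger equations, and many other field theories come from variational principles, and such principles can be learnt from observed solutions. An experiment, however, rarely records every component of a field. This article considers the case in which a single number is recorded at each mesh point. We ask whether these numbers determine the hidden components, and whether they determine the Lagrangian.

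\paragraph{Discrete Lagrangian data-driven models}
Qin \cite{Qin} and Offen and Ober-Bl\"obaum \cite{OO} fit discrete Lagrangian densities to solutions on a space-time mesh. Offen \cite{OffenPDE} uses Gaussian process regression for this task and proves that the posterior means converge to a Lagrangian that is consistent with the data. Rates are known for ordinary differential equations \cite{OffenODE}, and further recent Lagrangian models can be found in \cite{Ewering,Zhornyak}. The analysis of \cite{OffenPDE} needs all field components on each stencil, and it does not show that the limit is equivalent to the true Lagrangian. That article ends by asking how geometric prior knowledge bears on the data that are required.

\paragraph{Hidden components}
In finite dimensions, hidden variables are recovered by the delay embedding theorems of Takens \cite{Takens} and of Sauer, Yorke, and Casdagli \cite{SYC}. These treat a lattice as one large system, so the number of measurements grows with its size \cite{GuoBillings} or with the dimension of an attractor. The version for $\Z^k$-actions in \cite{GQS} also concerns finite-dimensional spaces. In practice one works with small space-time windows \cite{OrstavikStark,ParlitzMerkwirth,Isensee}, or one fits hidden fields together with an equation \cite{Lu}. The support for these procedures in the cited works is numerical.

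\paragraph{Ambiguity of Lagrangian densities}
The classical inverse problem asks how many Lagrangians a given equation has; see \cite{Henneaux,AndersonDuchamp,Biesecker} for field theories and \cite{Gubbiotti} for ordinary difference equations. With hidden components, even the variables of the equation are unknown. Realisation theory \cite{Sussmann} determines a minimal model up to a diffeomorphism of its state space. On a lattice, such a map could mix different mesh points, and positions with momenta, so it does not single out a Lagrangian density. We show that locality removes this freedom.

\paragraph{Novelty of article}
Let $u\colon\Z^n\to\R^d$ be the field and let $h(u_x)\in\R$ be the reading at $x$. The function $h$ is fixed, of class $C^1$, and has at most countably many critical points. Examples are $h(u)=u^1$ and $h(u)=|u|^2$.
\begin{enumerate}
\item For a generic Lagrangian density, the readings in a window of radius $O(d\log d)$ determine the field at its centre (Theorem~\ref{thm:rec}). This holds for every solution and every $n$, whatever the size of the mesh and the boundary conditions. It covers the three-point and four-point classes of \cite{OffenPDE}.
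\item For $n\ge2$, analytic $h$, and generic analytic nearest-neighbour twist Lagrangians, the readings determine the theory (Theorem~\ref{thm:id}). Among analytic nearest-neighbour twist models, none with fewer than $d$ components fits a set of windows of positive measure, and every one with $d$ components that does so is equivalent to the true theory. The competing model need not be generic.
\item In the setting of item 2, the minimal-norm principle of \cite{OffenPDE} extends to hidden components. If the true Lagrangian lies in the model space and satisfies known bounds, the estimators converge to its equivalence class (Theorem~\ref{thm:conv}).
\end{enumerate}

Several tools are borrowed. Finite-dimensional families of perturbations are used as in \cite{SYC}. The index of Section~\ref{sec:gp}, which counts points minus relations, is modelled on Hrushovski's predimension \cite{Hrushovski}. Lemma~\ref{lem:pex} is a form of Pexider's functional equation \cite{Aczel}, and the weak compactness argument for Theorem~\ref{thm:conv} follows \cite{OffenPDE}.

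\paragraph{Outline}
Section~\ref{sec:dyn} introduces the field theories and their ambiguity, and Section~\ref{sec:frame} the estimator and the notion of genericity. Section~\ref{sec:rec} treats reconstruction. Section~\ref{sec:id} treats identification and convergence, and Section~\ref{sec:sum} concludes. Appendix~\ref{app:non} shows that reconstruction can fail robustly without variational structure. Appendix~\ref{app:low} shows that the order $d\log d$ is sharp for $n=2$.

\section{Lagrangian dynamics}\label{sec:dyn}

\subsection{Discrete Euler--Lagrange equation}

Fix non-empty sets $S_1,\dots,S_m\subset\{0,1\}^n$. Their translates are called \emph{cells}. A discrete Lagrangian density is a family $L=(L_\alpha)$ of $C^2$ functions $L_\alpha\colon(\R^d)^{S_\alpha}\to\R$. Its formal action is $\sum_{x,\alpha}L_\alpha(u|_{x+S_\alpha})$, and its discrete Euler--Lagrange equation at $x$ is
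\begin{equation}\label{eq:del}
\DEL(L)(u)_x=\sum_{\alpha=1}^m\sum_{s\in S_\alpha}\nabla_sL_\alpha(u|_{x-s+S_\alpha})=0 .
\end{equation}
The equation involves the sites $x+T$, where $T=\bigcup_\alpha(S_\alpha-S_\alpha)$ is the stencil. We set $\tau=|T|$. For $n=2$, the choices $S_1=\{0,e_1,e_2\}$ and $S_1=\{0,1\}^2$ give three-point and four-point Lagrangians, with $\tau=7$ and $\tau=9$. We use the windows
\[
B_r=\{x\in\Z^n:|x|_\infty\le r\},\qquad \Diamond_r=\{x\in\Z^n:|x|_1\le r\}.
\]
A \emph{solution on $B_r$} is a field on $B_r$ that satisfies \eqref{eq:del} on $B_{r-1}$.

Throughout, $h\colon\R^d\to\R$ is a $C^1$ function with at most countably many critical points. We call $h\circ u$ the \emph{readings} of $u$.

\subsection{Twist Lagrangians}\label{sec:twist}

A \emph{nearest-neighbour} Lagrangian has $S_k=\{0,e_k\}$ for $k=1,\dots,n$, so that $T=\Diamond_1$. Put
\[
p_{e_k}(a,b)=\nabla_aL_k(a,b),\qquad p_{-e_k}(a,b)=\nabla_aL_k(b,a),\qquad H_k(a,b)=\partial_b\,p_{e_k}(a,b).
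\]
Then \eqref{eq:del} reads $\sum_ep_e(u_x,u_{x+e})=0$, where $e$ runs through $\pm e_1,\dots,\pm e_n$.

We call $L$ a \emph{twist Lagrangian} if it is nearest-neighbour and all maps $p_e(a,\cdot)$ are diffeomorphisms of $\R^d$. By Hadamard's global inverse function theorem this holds if the matrices $H_k(a,b)$ have uniformly bounded inverses. In that case we speak of \emph{uniform twist}. The discrete wave equation of \cite{OffenPDE} has uniform twist, for any number of components and any potential.

Let $L$ be an analytic twist Lagrangian and write $x=(t,\hat x)\in\Z\times\Z^{n-1}$. The equation at $x$ can be solved for $u_{x+e_1}$ and for $u_{x-e_1}$. Hence arbitrary values on two consecutive time layers, called \emph{Cauchy data}, extend to exactly one solution on $\Z^n$. Each $u_x$ depends analytically on finitely many Cauchy values. Any other coordinate direction could serve as time.

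Let $\Sol_r(L)$ be the set of fields on $\Diamond_r$ that satisfy \eqref{eq:del} on $\Diamond_{r-1}$. It is parametrised by the values at the $c_r$ sites of $\Diamond_r$ with $t\in\{-1,0\}$. Thus it is an analytic manifold isomorphic to $\R^{dc_r}$, and we equip it with Lebesgue measure. Its tangent vectors are the solutions of the linearised equation, called \emph{Jacobi fields}. Solutions and Jacobi fields extend from $\Diamond_r$ to $\Z^n$, because their Cauchy data do. We need two facts.
\begin{itemize}
\item[(C1)] If $z+\Diamond_{r'}\subset\Diamond_r$, restriction to $z+\Diamond_{r'}$ is a submersion $\Sol_r(L)\to\Sol_{r'}(L)$. In particular, each map $u\mapsto u_x$ is a submersion. To see this, extend $u$ to $\Z^n$ and vary its Cauchy data on the layers through $z$ and $z-e_1$.
\item[(C2)] Take Cauchy data on the layers $t=-1,0$. A change at $(-1,j)$ affects only sites with $|\hat x-j|_1<|t|$. A change at $(0,j)$ affects only sites with $|\hat x-j|_1\le|t|$. This follows by induction on $|t|$, for solutions and for Jacobi fields.
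\end{itemize}

\subsection{Ambiguity of partially observed theories}

For a diffeomorphism $\psi$ of $\R^d$, let $\psi^*\tilde L$ be obtained from $\tilde L$ by applying $\psi$ to each argument. We call $(\tilde L,\tilde h)$ \emph{equivalent} to $(L,h)$ if the two theories have the same number of components and there are $\psi$ and a constant $c\ne0$ with
\begin{equation}\label{eq:equiv}
\tilde h\circ\psi=h,\qquad \DEL(\psi^*\tilde L)=c\,\DEL(L).
\end{equation}
The second identity says that $\psi^*\tilde L-cL$ is a null Lagrangian, which is gauge equivalence in the sense of \cite{OffenPDE}. For equivalent theories, $u\mapsto\psi\circ u$ is a bijection between solutions that preserves the readings. No data can remove this ambiguity.

\section{Data-driven framework}\label{sec:frame}

\subsection{Reproducing kernel Hilbert spaces -- Set-up}

Let $U$ be the direct sum over $\alpha$ of the reproducing kernel Hilbert spaces of the kernel $\exp(-|z-z'|^2/2)$ on $(\R^d)^{S_\alpha}$. The model space is $L^\circ+U$, where the prior mean $L^\circ$ is any Lagrangian density.

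Each summand of $U$ has the orthonormal basis $z^\beta e^{-|z|^2/2}/\sqrt{\beta!}$ \cite[Section~4.4]{SC}. Elements of $U$ are real analytic, and each of their derivatives is uniformly bounded by a multiple of the norm. Consequently, weakly convergent sequences converge locally uniformly with all derivatives, and uniform twist is an open condition in $L^\circ+U$. Hermite interpolation gives the following property.
\begin{itemize}
\item[(H)] For each $J$ there is a subspace $\mathcal P\subset U$, spanned by finitely many basis functions, in which the derivatives of order at most two of each $P_\alpha$ can be prescribed at any $J$ distinct points.
\end{itemize}

\subsection{Estimation with hidden components}

Let $L^\circ$ be nearest-neighbour, and let $y^{(1)},y^{(2)},\ldots$ be readings on a window $\Diamond_\rho$. Fix $\Lambda>0$ and a compact set $K\subset\R^d$. Let $\mathcal F_M$ be the set of $P\in U$ such that
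\begin{itemize}
\item the matrices $H_k(a,b)$ of $L^\circ+P$ all have inverses of norm at most $\Lambda$, and
\item for each $j\le M$, some $K$-valued element of $\Sol_\rho(L^\circ+P)$ has readings $y^{(j)}$.
\end{itemize}
The estimator is $L^\circ+P_M$, where
\begin{equation}\label{eq:est}
P_M\in\operatorname*{arg\,min}_{P\in\mathcal F_M}\|P\|_U .
\end{equation}
If the hidden values were known and the first condition were dropped, this would be the posterior mean of a Gaussian process, as in \cite{OffenPDE}. Here the hidden values are optimised as well, and the twist bound takes the place of a normalisation.

\subsection{Lagrangians in general position}\label{sec:gp}

The same Lagrangian acts at every site, and a solution may take the same value many times. We therefore count distinct values and independent equations instead of sites.

Let $V$ be a finite set. A \emph{corner} is a triple $(\alpha,\gamma,s)$ with $\gamma\colon S_\alpha\to V$ and $s\in S_\alpha$. Its \emph{base} is $\gamma(s)$. A \emph{relation} is a formal integer combination of corners. A \emph{pattern} consists of $V$, a finite set $\mathcal E$ of relations, and a graph $G$ with vertex set $V$. Its index is
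\[
\ind=d\,|V|-d\rk\mathcal E-\rk G .
\]
Here $\rk\mathcal E$ is the dimension of the real span of $\mathcal E$, and $\rk G$ is the number of edges in a spanning forest of $G$.

A Lagrangian $L$ \emph{realises} the pattern if there is an injection $\iota\colon V\to\R^d$ with two properties. First, every relation in $\mathcal E$ vanishes under the substitution $(\alpha,\gamma,s)\mapsto\nabla_sL_\alpha(\iota\circ\gamma)$. Second, $h\circ\iota$ is constant on each component of $G$. We say that $L$ is \emph{in general position} if it realises no pattern of negative index.

\begin{proposition}\label{prop:gp}
For every $L^\circ$, the Lagrangians in general position form a residual subset of $L^\circ+U$. The Gaussian process with mean $L^\circ$ and the kernel above is almost surely in general position.
\end{proposition}

\begin{proof}
There are countably many patterns, so it suffices to treat one pattern of negative index. Choose a rooted spanning forest of $G$. There are countably many ways to specify which non-root vertices are sent to critical points of $h$, and to which ones. At any other non-root vertex $v$, the equation $h(\iota(v))=h(\iota(\text{parent of }v))$ has non-zero derivative with respect to $\iota(v)$. These conditions form a triangular system. Hence the injections that satisfy the condition on $G$ are covered by countably many $C^1$ manifolds $\mathcal A_i$ of injections, each of dimension at most $d|V|-\rk G$.

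Take $\mathcal P$ from (H) with $J=|V|^{2^n}$. Evaluate a basis of the span of $\mathcal E$ at $\iota$ and $L^\circ+P$. This defines a $C^1$ map $\mathcal A_i\times\mathcal P\to(\R^d)^{\rk\mathcal E}$. Since $\iota$ is injective, (H) lets us assign independent vectors to all corners, so the map is a submersion. Its zero set is a $C^1$ manifold of dimension at most $\dim\mathcal P+\ind<\dim\mathcal P$. Therefore the set of $P\in\mathcal P$ for which $L^\circ+P$ realises the pattern has measure zero.

This holds for every $L^\circ$. The realising Lagrangians thus have empty interior in $L^\circ+U$. They form a countable union of closed sets, obtained by confining $\iota$ to compact sets of injections, so they form a meagre set. Finally, the Gaussian process is the sum of a non-degenerate Gaussian vector in $\mathcal P$ and an independent $C^2$ remainder. Fubini's theorem gives the second claim.
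\end{proof}

\section{Reconstruction of hidden components}\label{sec:rec}

\subsection{Statement of reconstruction theorem}

Fix a positive even integer $R$ with
\begin{equation}\label{eq:R}
\Bigl(1+\frac1{2\tau d}\Bigr)^{R/2}>(2R+1)^n .
\end{equation}
Since $\log(1+s)\ge4s/5$ on $[0,1/2]$, it suffices that $R>5n\tau d\log(2R+1)$. One may take $R=2\lceil8n\tau d\log(5n\tau d)\rceil$.

\begin{theorem}\label{thm:rec}
Let $L$ be in general position. If two solutions $u,u'$ on $B_R$ have the same readings, then $u_0=u'_0$.
\end{theorem}

No twist condition is assumed, and no solution is excluded. In particular, the theorem applies to constant and periodic fields and to travelling waves.

\begin{corollary}\label{cor:closed}
Let $L$ be in general position.
\begin{enumerate}
\item A function $y\colon\Z^n\to\R$ consists of the readings of a solution if and only if this is true on each translate of $B_{R+1}$. The solution is then unique.
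\item Let $K\subset\R^d$ be compact. There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. If two $K$-valued fields on $B_R$ satisfy \eqref{eq:del} on $B_{R-1}$ up to an error $\delta$, and their readings differ by at most $\delta$, then $|u_0-u_0'|\le\omega(\delta)$. For analytic $L$ and $h$, one can take $\omega(\delta)=C\delta^\theta$ with some $C,\theta>0$.
\end{enumerate}
\end{corollary}

Thus the scalar readings obey a closed local law of their own.

\subsection{Setting and proof of Theorem~\ref{thm:rec}}

When the equations for $u$ and $u'$ are subtracted, all cells on which the fields agree cancel. What is left has at least one equation for each unknown value, except at the edge of the window. The readings add further equations. These can only be balanced if the number of unknown values grows exponentially with the radius, and $\Z^n$ has no room for that.

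\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Let $X=\{x\in B_R:u_x\ne u'_x\}$ and suppose that $0\in X$. Call a cell in $B_R$ \emph{split} if it meets $X$. Call a site \emph{active} if it belongs to a split cell. Define
\[
V_r=\{u_x,u'_x: x\in B_r\text{ active}\},\qquad W_r=\{u_x,u'_x:x\in X\cap B_r\}.
\]
Then $|V_0|=2$ and $|V_R|\le2(2R+1)^n$. Fix $r$ with $1\le r\le R-1$, and note that $W_r\subset V_r$.

\emph{Step 1. A pattern.} For $x\in B_r$ consider the relation
\[
E_x=\sum_{\alpha}\sum_{s\in S_\alpha}(\alpha,\,u|_{x-s+S_\alpha},\,s),
\]
and define $E'_x$ in the same way from $u'$. Let $\mathcal E$ consist of
\[
E_x\text{ and }E'_x\quad(x\in X\cap B_r),\qquad E_x-E'_x\quad(x\in B_r\setminus X\text{ active}).
\]
Every cell through a point of $X$ is split, and in $E_x-E'_x$ the cells that are not split cancel. So these relations involve only values in $V_{r+1}$. Let $G$ have the edges $\{u_x,u'_x\}$ for $x\in X\cap B_r$. The inclusion $V_{r+1}\subset\R^d$ realises the pattern $(V_{r+1},\mathcal E,G)$. Hence its index is non-negative.

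\emph{Step 2. Ranks.} No relation in $\mathcal E$ is zero. Indeed, $E_x$ and $E_x'$ each contain exactly one corner for each pair $(\alpha,s)$, and for a split cell the two corners differ. Moreover, all corners of one relation have the same base. Let $k_a$ be the rank of the relations with base $a$. Then $\rk\mathcal E=\sum_ak_a$, and $k_a\ge1$ for all $a\in V_r$. With $N=\sum_{a\in W_r}k_a\ge|W_r|$ we obtain
\[
\rk\mathcal E\ge|V_r|+N-|W_r| .
\]
No vertex in $W_r$ is isolated in $G$, so $\rk G\ge|W_r|/2$. Therefore
\begin{equation}\label{eq:ind}
\begin{split}
0\le\ind&\le d\,(|V_{r+1}|-|V_r|)-d\,(N-|W_r|)-\tfrac12|W_r|\\
&\le d\,(|V_{r+1}|-|V_r|)-\tfrac12N .
\end{split}
\end{equation}

\emph{Step 3. The bound $|V_{r-1}|\le\tau N$.} Among the relations $E_x,E'_x$ with $x\in X\cap B_r$, choose a basis of their span. It has at most $N$ members, and each member involves at most $\tau$ values. A corner that occurs in one of these relations must occur in a member of the basis. So together they involve at most $\tau N$ values. Every active site in $B_{r-1}$ shares a cell with a point of $X\cap B_r$. Hence these values include all of $V_{r-1}$.

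\emph{Step 4. Growth.} By \eqref{eq:ind} and Step 3,
\[
|V_{r+1}|\ge|V_r|+\frac{|V_{r-1}|}{2\tau d}\ge\Bigl(1+\frac1{2\tau d}\Bigr)|V_{r-1}| .
\]
Taking $r=1,3,\dots,R-1$ gives $|V_R|\ge2(1+\frac1{2\tau d})^{R/2}$. This contradicts \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
For each $x$, let $u^{[x]}$ be a solution on $x+B_{R+1}$ with readings $y$, and put $u_x=u^{[x]}_x$. For $z\in x+B_1$, Theorem~\ref{thm:rec} on $z+B_R$ gives $u^{[x]}_z=u_z$. So $u$ satisfies \eqref{eq:del} at $x$. Uniqueness follows from the same theorem. The existence of $\omega$ follows from Theorem~\ref{thm:rec} and compactness. In the analytic case, apply the \L ojasiewicz inequality \cite{BM} on a compact cube to $|u_0-u'_0|^2$ and the sum of the squared errors.
\end{proof}

\begin{remark}
The consequence of the variational principle that the proof uses is that \eqref{eq:del} is a sum of terms, each of which depends on one cell. For general equations on the same stencil the conclusion is false (Appendix~\ref{app:non}).
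\end{remark}

\section{Identification and convergence analysis}\label{sec:id}

\subsection{Statement of identification and convergence theorems}

In this section $n\ge2$, the observable $h$ is also analytic, and all Lagrangians are nearest-neighbour. With $R$ as in \eqref{eq:R} for $\tau=2n+1$, set
\[
r_0=(4n+2)d,\qquad\sigma=nR+1,\qquad\rho=\sigma+2r_0 .
\]
Let $Y_r\colon\Sol_r(L)\to\R^{\Diamond_r}$ map a solution to its readings.

\begin{assumption}\label{ass}
$L$ is an analytic twist Lagrangian with the following properties.
\begin{itemize}
\item[(G1)] $L$ is in general position.
\item[(G2)] $Y_{r_0}$ is an immersion at some point.
\item[(G3)] There are $b_1,b_2\in\R^d$ such that only multiples of the identity commute with both matrices $H_1(0,b_i)H_2(0,b_i)^{-1}$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{prop:gen}
Let $L^\circ$ be analytic. Assumption~\ref{ass} holds on a residual subset of the open set of Lagrangians with uniform twist in $L^\circ+U$.
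\end{proposition}

\begin{theorem}\label{thm:id}
Let $L$ satisfy Assumption~\ref{ass}. Let $\tilde L$ be any analytic twist Lagrangian with $\tilde d\le d$ components, and let $\tilde h\colon\R^{\tilde d}\to\R$ be any analytic function. Suppose that for each $u$ in a subset of $\Sol_\rho(L)$ of positive measure there is $\tilde u\in\Sol_\rho(\tilde L)$ with $\tilde h\circ\tilde u=h\circ u$.

Then $\tilde d=d$, and $(\tilde L,\tilde h)$ is equivalent to $(L,h)$. That is, \eqref{eq:equiv} holds with an analytic diffeomorphism $\psi$ of $\R^d$ and a constant $c\ne0$.
\end{theorem}

\begin{remark}
The bound $\tilde d\le d$ is needed, because one can always add decoupled fields that are not observed. The conclusion is global even if the data come from a small open set of solutions.
\end{remark}

\begin{theorem}\label{thm:conv}
Let $L^\circ$ be analytic, and let $L\in L^\circ+U$ satisfy Assumption~\ref{ass} and $\|H_k^{-1}\|\le\Lambda$ for all $k$. Let $y^{(j)}$ be the readings of a sequence of $K$-valued elements of $\Sol_\rho(L)$ whose closure has positive measure.

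Then minimisers in \eqref{eq:est} exist. Every sequence of minimisers $P_M$ is relatively compact in $U$, and for each of its limit points $P_\infty$ the theory $(L^\circ+P_\infty,h)$ is equivalent to $(L,h)$.
\end{theorem}

The condition on the closure holds almost surely for independent samples from a distribution on $\Sol_\rho(L)$ that has a density. For finite-dimensional models, finitely many samples suffice.

\begin{corollary}\label{cor:fin}
Let $L$ satisfy Assumption~\ref{ass}, let $L^\circ$ be analytic, and let $U_0\subset U$ be a subspace of finite dimension $q$. Draw $q+1$ independent elements of $\Sol_\rho(L)$ from a distribution with a density. Almost surely, every twist Lagrangian in $L^\circ+U_0$ that reproduces their readings with the observable $h$ is equivalent to $L$.
\end{corollary}

\subsection{Setting and proof of Theorem~\ref{thm:id}}

\begin{lemma}\label{lem:pex}
Let $N\ge3$, and let $\bar\xi_1,\dots,\bar\xi_N\in\R^d$ have sum zero. Let $f_i$ be $\R^d$-valued $C^1$ maps defined near $\bar\xi_i$, such that $\sum_if_i(\xi_i)=0$ whenever $\sum_i\xi_i=0$. Then $f_i(\xi)=A\xi+\beta_i$ near $\bar\xi_i$, with a common matrix $A$ and $\sum_i\beta_i=0$. If the hypothesis holds on all of $\R^d$, so does the conclusion.
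\end{lemma}

\begin{proof}
Differentiation along the constraint gives $\D f_i(\xi_i)=\D f_j(\xi_j)$. Using a third variable, we can vary $\xi_i$ while keeping $\xi_j=\bar\xi_j$. So all the derivatives equal one constant matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Write $\tilde Y_r$ for the readings map of $(\tilde L,\tilde h)$. We prove the following statements in turn.
\begin{enumerate}
\item We have $\tilde d=d$, and a local diffeomorphism $\Psi$ matches solutions with equal readings.
\item On $\Diamond_\sigma$, the map $\Psi$ acts site by site, through maps $\psi_x$.
\item Each $\psi_x$ extends to a diffeomorphism of $\R^d$.
\item The maps $\psi_x$ with $x\in\Diamond_1$ coincide.
\item The two Euler--Lagrange operators are proportional.
\end{enumerate}

\emph{Step 1.} Call $u\in\Sol_\rho(L)$ \emph{good} if $Y_{r_0}$ is an immersion at the restriction of $u$ to every translate of $\Diamond_{r_0}$ inside $\Diamond_\rho$. By (G2), analyticity, and (C1), the good solutions form an open set of full measure. These translates cover $\Diamond_\rho$, so $Y_\rho$ is an immersion at good solutions.

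Let $\kappa=dc_\rho$. We can choose an open set $O$ of good solutions that meets the given set in positive measure, and a coordinate projection $\pi\colon\R^{\Diamond_\rho}\to\R^\kappa$ for which $\pi Y_\rho$ maps $O$ diffeomorphically onto an open set. Put
\[
\tilde Z=\{\tilde u\in\Sol_\rho(\tilde L):\tilde Y_\rho(\tilde u)\in Y_\rho(O)\}.
\]
By hypothesis, $\pi\tilde Y_\rho(\tilde Z)$ has positive measure in $\R^\kappa$. As $\Sol_\rho(\tilde L)$ has dimension $\tilde dc_\rho\le\kappa$, this forces $\tilde d=d$.

By Sard's theorem, and because $\pi\tilde Y_\rho$ preserves null sets, the regular points of $\pi\tilde Y_\rho$ in $\tilde Z$ have positive measure. So there is a connected open set $\tilde O$ that meets $\tilde Z$ in positive measure and is mapped diffeomorphically into $\pi Y_\rho(O)$. The analytic map $\Theta=(\pi Y_\rho|_O)^{-1}\pi\tilde Y_\rho$ satisfies $Y_\rho\Theta=\tilde Y_\rho$ on $\tilde O\cap\tilde Z$, and hence on $\tilde O$. Its inverse $\Psi$ is an analytic diffeomorphism from an open set of good solutions onto $\tilde O$, and
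\begin{equation}\label{eq:match}
\tilde Y_\rho\circ\Psi=Y_\rho .
\end{equation}

\emph{Step 2.} Let $v$ be a Jacobi field at a point $u$ in the domain of $\Psi$, and put $\tilde v=\D\Psi(u)v$. Let $\Omega\subset\Diamond_\rho$ be a translate of $\Diamond_{r_0}$. By \eqref{eq:match},
\[
\tilde Y_{r_0}(\Psi(u)|_\Omega)=Y_{r_0}(u|_\Omega).
\]
As a function of $u$, the right-hand side is a submersion followed by an immersion. Its rank is $dc_{r_0}$, which is also the dimension of $\Sol_{r_0}(\tilde L)$. So $\tilde Y_{r_0}$ is an immersion at $\Psi(u)|_\Omega$. Consequently,
\begin{equation}\label{eq:loc}
v|_\Omega=0\quad\Longrightarrow\quad\tilde v|_\Omega=0 .
\end{equation}

We claim that $v_x=0$ implies $\tilde v_x=0$ for $x\in\Diamond_\sigma$. For $e\in\{\pm e_2,\dots,\pm e_n\}$, the set $\Omega_e=x+r_0e+\Diamond_{r_0}$ contains $x$ and lies in $\Diamond_\rho$. Move the origin to $x$. Then every site $(t,\hat z)$ of $\Omega_e$ satisfies $|t|\le e\cdot\hat z$, and hence
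\[
|\hat z-j|_1\ge|t|-e\cdot j\qquad\text{for all }j\in\Z^{n-1}.
\]
Extend $u$ and $v$ to $\Z^n$, and decompose $v$ according to its Cauchy data on the layers $t=-1,0$. On the window, $v$ is a finite sum of Jacobi fields whose Cauchy data are supported at one site. Since $v_x=0$, that site is $(-1,j)$, or $(0,j)$ with $j\ne0$. In the first case choose $e$ with $e\cdot j\le0$, and in the second choose $e$ with $e\cdot j\le-1$. By (C2), the summand vanishes on $\Omega_e$. By \eqref{eq:loc}, its image under $\D\Psi(u)$ vanishes at $x$. This proves the claim.

Fix $\bar u$ in the domain of $\Psi$. The map $u\mapsto u_x$ is a submersion, so the claim yields analytic maps $\psi_x$ with
\[
\Psi(u)_x=\psi_x(u_x)\qquad(x\in\Diamond_\sigma,\ u\text{ near }\bar u).
\]
The map $u\mapsto\Psi(u)_x$ is a submersion too, so $\psi_x$ is a local diffeomorphism. By \eqref{eq:match}, $\tilde h\circ\psi_x=h$ near $\bar u_x$.

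\emph{Step 3.} For $x\in\Diamond_{\sigma-1}$, let $\Psi_x$ act on stencil values by $(z_s)_{s\in\Diamond_1}\mapsto(\psi_{x+s}(z_s))_{s\in\Diamond_1}$. By (C1), it maps a neighbourhood of $\bar u|_{x+\Diamond_1}$ in $\Sol_1(L)$ into $\Sol_1(\tilde L)$. With $a=\bar u_x$, Lemma~\ref{lem:pex} therefore applies to the $2n$ local diffeomorphisms
\[
f_e=\tilde p_e(\psi_x(a),\cdot)\circ\psi_{x+e}\circ p_e(a,\cdot)^{-1}.
\]
It shows that they are invertible affine maps. Both Lagrangians have twist, so solving for $\psi_{x+e}$ shows that this map extends to an analytic diffeomorphism of $\R^d$. This covers every site of $\Diamond_\sigma$.

By the identity theorem, $\tilde h\circ\psi_x=h$ on $\R^d$, and $\Psi_x$ maps all of the connected manifold $\Sol_1(L)$ into $\Sol_1(\tilde L)$. It is a bijection between these sets, because it acts bijectively on their Cauchy data.

\emph{Step 4.} Fix $e\in\{\pm e_1,\dots,\pm e_n\}$ and a solution $u$ of $L$ on $\Z^n$. On $B_R\subset\Diamond_{\sigma-1}$ define
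\[
u'_x=\psi_x^{-1}\bigl(\psi_{x+e}(u_x)\bigr).
\]
For $x\in B_{R-1}$, the stencil of $u'$ at $x$ is the image of that of $u$ under $\Psi_x^{-1}\Psi_{x+e}$. So $u'$ is a solution of $L$ on $B_R$, and it has the same readings as $u$. Theorem~\ref{thm:rec} gives $u'_0=u_0$. Since $u_0$ is arbitrary, $\psi_e=\psi_0=:\psi$.

\emph{Step 5.} Let $L'=\psi^*\tilde L$. It is a twist Lagrangian, and by Step 4 every element of $\Sol_1(L)$ solves its equation. For each $a\in\R^d$, apply Lemma~\ref{lem:pex} to the maps $p'_e(a,\cdot)\circ p_e(a,\cdot)^{-1}$. This gives invertible matrices $A(a)$ with
\[
p'_e(a,b)=A(a)p_e(a,b)+\beta_e(a),\qquad\sum_e\beta_e(a)=0 .
\]
Thus $\DEL(L')(u)_x=A(u_x)\DEL(L)(u)_x$. Differentiation with respect to the second argument, for $e=e_k$ and $e=-e_k$, yields
\begin{equation}\label{eq:comm}
A(a)H_k(a,b)=H'_k(a,b)=H_k(a,b)A(b)^\top .
\end{equation}
Hence $A(0)$ commutes with $H_1(0,b)H_2(0,b)^{-1}$ for all $b$. By (G3), $A(0)=cI$ with $c\ne0$. Then \eqref{eq:comm} gives $A(b)=cI$ for all $b$.
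\end{proof}

\subsection{Proof of Proposition~\ref{prop:gen}}\label{sec:gen}

Condition (G1) is residual by Proposition~\ref{prop:gp}. Conditions (G2) and (G3) say that certain matrices have maximal rank, so they are open.

The pairs of matrices that commute only with scalars form a Zariski open set. It contains the pair made of a diagonal matrix with distinct entries and the matrix of ones. By (H), the matrices $H_1(0,b_1)$ and $H_1(0,b_2)$ can be perturbed freely when $b_1\ne b_2$. So (G3) is dense. It remains to show that (G2) is dense.

\emph{Step 1. A solution with distinct values.} Suppose that $u_x=u_{x+w}$ holds for all solutions, for some $x$ and some $w\ne0$. By translation invariance, all solutions on $\Z^n$ are then $w$-periodic. Since $n\ge2$, we can choose the time direction and the sign of $w=(w_1,\hat w)$ so that $0\le w_1\le|\hat w|_1$ and $\hat w\ne0$. By (C2), a change of the Cauchy value at $(-1,0)$ does not affect the site $(w_1-1,\hat w)$. This contradicts periodicity.

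By analyticity and (C1), almost every $u\in\Sol_{r_0}(L)$ therefore has pairwise distinct values, none of which is a critical point of $h$. Fix such a $u$. At each site choose linear coordinates in which $\D h(u_x)v_x=v_x^1$.

\emph{Step 2. A family of paths.} Put a mass $d-1$ on each site with $|x|_1=r_0$, and move it inwards as follows. A site $x$ sends the fraction $|x_k|/|x|_1$ of its outgoing mass to $x-\operatorname{sgn}(x_k)e_k$. Each site of $\Diamond_{r_0-1}$ keeps up to one unit of what it receives and sends on the rest.

Suppose that the sites with $|x|_1=i\ge4nd$ send at most $f\le d-1$ each. Then a site of the next layer receives at most $f(i-1+2n)/i\le f+\frac12$, and sends at most $\max(f-\frac12,0)$. As $r_0=4nd+2d$, all mass is absorbed within $2d$ layers.

A network with integer supplies and capacities that has a feasible flow also has an integer one \cite{FF}. So there are $d-1$ inward lattice paths from each boundary site, such that at each site of $\Diamond_{r_0-1}$ at most one path ends and at most $d-1$ paths continue.

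A \emph{node} is a pair $\nu=(x,i)$ of a site and a component, and we write $v_\nu=v_x^i$. Our paths lift to disjoint paths of nodes, in which the last node has component $1$ and all other nodes have components at least $2$. Every boundary node with component at least $2$ starts a path.

\emph{Step 3. A quadratic form.} Define
\begin{equation}\label{eq:form}
Q(v)=\sum_{\nu,\nu'\text{ consecutive on a path}}v_\nu v_{\nu'}+\frac12\sum_{\nu\text{ on no path}}v_\nu^2 ,
\end{equation}
where each consecutive pair is counted once. Suppose that $v^1\equiv0$ and that $\partial Q/\partial v_x=0$ for all $x\in\Diamond_{r_0-1}$. On a path $\nu_0,\dots,\nu_l$ we have $v_{\nu_l}=0$, and the equation at $\nu_l$ gives $v_{\nu_{l-1}}=0$. The equations $v_{\nu_{j-1}}+v_{\nu_{j+1}}=0$ then show that $v$ vanishes on the whole path. It also vanishes at the remaining nodes. Hence $v=0$.

\emph{Step 4. Perturbation.} The form $Q$ is a sum of forms that each involve the two ends of one edge. The values of $u$ are distinct. So (H) provides $P\in U$ whose gradients vanish on all edges of $u$, and for which the action of $L+P$ on $\Diamond_{r_0}$ has second-order term $Q$ at $u$.

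The field $u$ solves the equations of $L+\theta P$ for every $\theta$. The linearised equations together with $v^1\equiv0$ form a linear system that is affine in $\theta$ and has full column rank at $\theta=1$. It therefore has full column rank for all but finitely many $\theta$. So (G2) holds for arbitrarily small $\theta$. \qed

\subsection{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:fin}}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The sets $\mathcal F_M$ decrease and contain $L-L^\circ$. They are weakly sequentially closed, because $K$ is compact and weak convergence implies locally uniform convergence of derivatives. So minimisers exist and are uniformly bounded.

Every subsequence of $(P_M)$ thus has a weakly convergent subsequence. Its limit $P_\infty$ lies in every $\mathcal F_M$, so $\|P_M\|_U\le\|P_\infty\|_U$ for all $M$. In a Hilbert space this makes the convergence strong.

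The set of $u\in\Sol_\rho(L)$ whose readings come from a $K$-valued solution of $L^\circ+P_\infty$ is closed and contains the data. It therefore has positive measure. Since $L^\circ+P_\infty$ is analytic and has uniform twist, Theorem~\ref{thm:id} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fin}]
Let $\kappa=dc_\rho$ and fix an integer $l$. Consider the triples $(P,u,\tilde u)$ of norm at most $l$, where $P\in U_0$, $u\in\Sol_\rho(L)$, and $\tilde u$ solves the equations of $L^\circ+P$ with the same readings as $u$. Let $I$ be the projection of this set to $(P,u)$. It is compact and subanalytic.

Let $U_1$ be the subanalytic set of those $P$ whose fibre in $I$ has dimension less than $\kappa$. By Theorem~\ref{thm:id}, it contains every $P$ for which $L^\circ+P$ has twist and is not equivalent to $L$. By the fibre dimension formula \cite[Chapter~4]{vdD}, the $(q+1)$-tuples of solutions that lie in a common fibre over $U_1$ form a set of dimension at most
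\[
q+(q+1)(\kappa-1)<(q+1)\kappa .
\]
This is a null set, and so is its union over all $l$.
\end{proof}

\section{Summary and further directions}\label{sec:sum}

For a generic discrete variational field theory, one scalar reading per mesh point determines all hidden components of every solution locally, in every dimension. For generic analytic nearest-neighbour twist theories with $n\ge2$ and an analytic observable, the readings also determine the number of components and the Lagrangian among minimal models of the same type. The remaining ambiguity is exactly \eqref{eq:equiv}, and the estimator \eqref{eq:est} converges under the hypotheses of Theorem~\ref{thm:conv}.

The results concern generic Lagrangians and do not decide the question for a particular one. They exclude theories with a non-trivial pointwise symmetry that preserves $h$, where one can only hope for reconstruction up to that symmetry. Theorem~\ref{thm:id} is not proved here for general three-point or four-point densities. Finally, problem \eqref{eq:est} is not convex, and we give neither an algorithm nor a convergence rate for it.

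\appendix
\section*{Appendices}

\section{Equations without variational structure}\label{app:non}

\begin{proposition}
Let $n,d\ge2$, $T=\Diamond_1$, and $h(u)=u^1$. There is a smooth map $F_0\colon(\R^d)^T\to\R^d$ such that, for every $F$ sufficiently close to $F_0$ in the uniform $C^1$ norm, the equation $F(u|_{x+T})=0$ has two distinct bounded solutions on $\Z^n$ with the same readings. For $n\ge3$, one can take $F_0$ to be an explicit, time-reversible scheme.
\end{proposition}

\begin{proof}
Let $n=2$. We construct two fields that differ only at $0$. Their equations are indexed by $I=\Z^2\sqcup\{x':x\in T\}$, where $x'$ stands for the equation of the second field at $x$. For $e\in\{\pm e_1,\pm e_2\}$ let $e^\perp$ be its anticlockwise rotation by a right angle. Define $\mu\colon I\to\Z^2$ by
\[
\mu(je)=(j+1)e,\qquad\mu(je+e^\perp)=(j+1)e+e^\perp\qquad(j\ge1),
\]
by $\mu(e')=e+e^\perp$ and $\mu(0')=e_1$, and by $\mu(x)=x$ otherwise. This map is injective and assigns to each equation a site in its stencil.

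Choose a field $\bar u$ with finitely many values such that $\bar u_x$ determines $\mu(x)-x$. Obtain $\bar u'$ by replacing $\bar u_0$ with a new value that has the same first component. Let $z^{(i)}$ be the stencil of $\bar u$ or $\bar u'$ that belongs to $i\in I$. There are finitely many such stencils, and $z^{(i)}$ determines the position $s\in T$ of $\mu(i)$ in it. So we can choose $F_0$ with $F_0(z)=z_s-z^{(i)}_s$ near each $z^{(i)}$.

For small $w\in\ell^\infty$, both $\bar u+w$ and $\bar u'+w$ are solutions if
\[
w_{\mu(i)}=(F_0-F)(z^{(i)}+w|_{i+T})\qquad(i\in I).
\]
With $w=0$ outside $\mu(I)$, this is a fixed point equation for a contraction of a small ball in $\ell^\infty$.

For $n\ge3$, add $z_{e_n}-2z_0+z_{-e_n}$ to $F_0$, regard $x_n$ as time, and use fields that depend only on $(x_1,x_2)$.
\end{proof}

\section{Optimality of the window size}\label{app:low}

\begin{proposition}
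Let $n=2$, $h(u)=u^1$, and $d\ge21$. Put $\ell=\lfloor(d-5)/4\rfloor$ and $R'=\lfloor\ell\log\ell\rfloor$. For every nearest-neighbour $L^\circ$, there is a non-empty open set of Lagrangians in $L^\circ+U$ that have two solutions on $B_{R'}$ with the same readings and $u_0\ne u'_0$.
\end{proposition}

\begin{proof}
\emph{Step 1. The difference set.} For $0\le i\le R'$ let $w_i=\lfloor e^{i/\ell}\rfloor$. Consecutive $w_i$ differ by at most one, and $w_i\le\ell<R'$. Moreover, $\sum_{i'\le i}w_{i'}\le2(\ell+1)w_i$. Put
\[
X=\{(i,j):0\le i\le R',\ 0\le j<w_i\}.
\]
The sites of $B_{R'-1}\setminus X$ adjacent to $X$ are $(i,w_i)$ and $(i,-1)$ for $0\le i<R'$, together with $(-1,0)$. Call this set $\partial X$. From these sites draw straight rays to the boundary of $B_{R'}$, running upwards, downwards, and to the left, respectively. The rays are disjoint and avoid $X$.

\emph{Step 2. Paths.} For $(i',j')\in X$ with $i'<R'$, choose $\theta$ uniformly in $[j'/w_{i'},(j'+1)/w_{i'})$. Follow the sites $(i,\lfloor\theta w_i\rfloor)$ for $i\ge i'$, stepping right and then up if necessary, until column $R'$ is reached. This path visits $(i,j)$ only if $\theta w_i\in[j,j+2)$. The expected number of all such paths through $(i,j)$ is therefore at most
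\[
\frac2{w_i}\sum_{i'\le i}w_{i'}\le4(\ell+1)\le d-1 .
\]
By integrality of flows, there are disjoint paths of nodes over $X$, one from each node $(x,1)$ with $x\in X\cap B_{R'-1}$ to column $R'$, whose later nodes have components at least $2$.

\emph{Step 3. The Lagrangian.} Choose fields $\bar u,\bar u'$ with the same first component that agree outside $X$. Choose them so that all values $\bar u_x$ ($x\in B_{R'}$) and $\bar u'_x$ ($x\in X$) are distinct. Let
\[
Q_0(v)=\sum_{\{x,z\}\text{ edge of a ray}}v_x\cdot v_z+\frac12\sum_{x\text{ on no ray}}|v_x|^2 .
\]
Obtain $Q_1$ from $Q_0$ by adding $\frac12\sum_{x\in\partial X}|v_x|^2$, and by replacing the terms over $X$ with the form \eqref{eq:form} for the paths of Step 2. The terms in which $Q_0$ and $Q_1$ differ can be assigned to edges that meet $X$. So by (H) there is $L\in L^\circ+U$ whose gradients vanish on all edges of both fields, and whose action has second-order terms $Q_0$ at $\bar u$ and $Q_1$ at $\bar u'$.

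\emph{Step 4. Persistence.} Consider pairs of fields that agree outside $X$ and have the same first component. The equations to be solved are those of the first field on $B_{R'-1}$, and those of the second on $(X\cap B_{R'-1})\cup\partial X$. We check that their linearisation in $(v,v')$ can be solved for any right-hand side.

At $x\in\partial X$, the difference of the two equations prescribes $v_x$. The equations of the first field are then solved successively along each ray, and directly at all other sites. This fixes $v'$ at the first node of each path. The equations of the second field are solved successively along each path, and directly at all other nodes.

The linearisation is thus surjective. By the implicit function theorem, the pair of solutions persists for all Lagrangians near $L$.
\end{proof}

\end{document}
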